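# The Limits of DAMA: Its Tight High-Accuracy Sample Complexity for Nonconvex–PL Minimax Optimization and a Separation from Strong Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** DAMA is a family of decentralized descent–ascent methods built on the gradient estimator GRACE, a hybrid of STORM, PAGE and loopless SARAH. We determine how much can be gained by tuning it. Our results concern constant hyperparameters, the gradient-difference form of GRACE, a stable network recursion on $K$ agents, the time-averaged squared gradient norm, and a sufficiently small accuracy $\varepsilon$. i) Under the Polyak–Łojasiewicz (PL) condition, with condition number $\kappa$ above a network-dependent threshold, every tuning needs $\Omega(\kappa^3\varepsilon^{-3}/K)$ online samples per agent. ii) With $N$ stored samples per agent and $\kappa$ above a universal threshold, every tuning needs $\Omega(\kappa^2\sqrt{N/K}\,\varepsilon^{-2})$ samples. This is $\sqrt K$ times the dominant term reported for the loopless SARAH variants. Both bounds are attained, the second for large $N$. iii) Under strong concavity, and with a condition on the initial dual gradient that our hard instances also satisfy, the unmodified algorithm needs only $O(\kappa^{3/2}\varepsilon^{-3}/K)$ samples online and, for large $N$, $O(\kappa\sqrt{N/K}\,\varepsilon^{-2})$ offline. The main construction is a five-dimensional PL game in which the slowly varying error of the estimator reverses the sign of the damping.

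## I. Introduction

We consider $K$ networked agents that solve

$$
\min_x\max_y\ J(x,y)=\frac1K\sum_{k=1}^K J_k(x,y),\qquad
J_k(x,y)=\begin{cases}\mathbb E_\xi\, Q_k(x,y;\xi)&\textbf{(Online)}\\[2pt] \frac1N\sum_{s=1}^N Q_k(x,y;\xi_{k,s})&\textbf{(Offline).}\end{cases}\tag{1}
$$

The cost may be nonconvex in $x$. It satisfies a PL condition in $y$, with condition number $\kappa$.

Cai, Alghunaim and Sayed [1] proposed DAMA for this problem. It combines exact diffusion (ED), EXTRA or gradient tracking (GT) with the estimator GRACE. Their best online bound has dominant term $O(\kappa^3\varepsilon^{-3}/K)$ per agent, while the largest factor in a known lower bound of order $\varepsilon^{-3}$ is $\kappa^{3/2}$ [2]. The complexities in [1] are derived for the classical special cases of GRACE, which leaves its hybrid configurations open.

***Q1: Can a hybrid estimator, or another choice of step sizes, reduce the factor $\kappa^3$?***

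We show that it cannot. In the offline setting, Table I of [1] reports the dominant term $O(\kappa^2\sqrt N\varepsilon^{-2}/K)$ for loopless SARAH. This would improve on earlier work by a factor of $\sqrt K$.

***Q2: Is this offline speedup attainable?***

It is not, once the samples used in full-batch refreshes are counted. Finally, the factor $\kappa^3$ also appears in analyses that assume strong concavity [3]–[5]. This suggests that the weaker PL assumption costs nothing.

***Q3: Does DAMA perform equally well under the two assumptions?***

It does not. Under strong concavity, a different tuning halves the exponent of $\kappa$ in both settings.

### A. Related works

GRACE combines STORM [6], loopless SARAH [7] and PAGE [8]. For strongly concave problems, the analyses of SREDA [3], DM-HSGD [4] and DREAM [5] give the online factor $\kappa^3$. Better factors have been obtained by modifying the update. Smoothing gives $O(\kappa\varepsilon^{-2})$ for deterministic PL problems [9], and related schemes give finite-sum rates linear in $\kappa$ [10], [11]. Under strong concavity, the centralized methods of [12] and [13] reach $\kappa^{3/2}\varepsilon^{-3}$ and $\kappa\sqrt n\,\varepsilon^{-2}$, respectively. The latter holds up to logarithms for $n\ge\kappa^2$ components. We obtain these two orders over a network with plain descent–ascent updates.

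On the lower-bound side, Pan and Li [14] proved $\Omega(\kappa\varepsilon^{-2})$ for deterministic methods on PL problems. For zero-respecting methods under strong concavity, Zhang, Wu and Yang [2] proved $\Omega(\kappa^{3/2}\varepsilon^{-3})$, and Zhou [13] proved $\Omega(\kappa\sqrt n\,\varepsilon^{-2})$ for $n\ge\kappa^2$. These results measure stationarity through the primal function or its Moreau envelope. Peng, Tang and Jia [15] proved $\Omega(\sqrt n\,\varepsilon^{-2})$ for minimization under individual smoothness, which already points to the order $\sqrt{N/K}$ per agent. Our bounds cover one family of algorithms. In exchange, they have twice the exponent of $\kappa$ and use the criterion of [1].

The closest algorithm-specific results are the step-size ratio bounds for descent–ascent on quadratics in [16], [17]. We also borrow three techniques: cycles as counterexamples, as in [18]; the Krasovskii energy for primal–dual dynamics, as in [19]; and the network decomposition of [1], [20].

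### B. Main contributions

- We prove lower bounds for every constant tuning of DAMA, including all hybrids of STORM and PAGE, on every network with a stable recursion.
- We construct a PL game in which a persistent dual gradient error of order $\varepsilon/\kappa$ prevents accuracy $\varepsilon$.
- We prove matching upper bounds under the PL condition and smaller ones under strong concavity.

**Table I.** Samples per agent as $\varepsilon\to0$, under Assumptions 1–4. The lower bounds require large $\kappa$, and the offline upper bounds require large $N$.

| Dual structure | Setting | Previously reported | DAMA, lower bound | DAMA, upper bound |
|---|---|---|---|---|
| PL | Online | $\kappa^3\varepsilon^{-3}/K$ [1] | $\kappa^3\varepsilon^{-3}/K$ | $\kappa^3\varepsilon^{-3}/K$ |
| PL | Offline | $\kappa^2\sqrt N\varepsilon^{-2}/K$ [1] | $\kappa^2\sqrt{N/K}\,\varepsilon^{-2}$ | $\kappa^2\sqrt{N/K}\,\varepsilon^{-2}$ |
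| Strongly concave | Online | $\kappa^3\varepsilon^{-3}/K$ [5] | – | $\kappa^{3/2}\varepsilon^{-3}/K$ |
| Strongly concave | Offline | $\kappa^2\sqrt{N/K}\,\varepsilon^{-2}$ [5] | – | $\kappa\sqrt{N/K}\,\varepsilon^{-2}$ |

**Notation.** We write $z=(x,y)$. Agent $k$ holds $z_{k,i}$ in round $i$, and $z_{c,i}$ is the average over agents. For planar vectors, $x\wedge u=x_1u_2-x_2u_1$. The positive constants $c,C$ are universal, and $C_W$ depends only on the network (including $K$) and the strategy. Their values may change between lines.

## II. Algorithm description

### A. Decentralized learning framework

Let $\mathcal X_i$ stack the vectors $x_{k,i}$, and let $\mathcal G_{x,i}$ stack the gradient estimates $g^x_{k,i}$. All agents start at the same point $z_0$. With $\mathcal D_{x,0}=0$, DAMA iterates

$$
\mathcal X_{i+1}=\mathcal A_x(\mathcal C_x\mathcal X_i-\mu_x\mathcal G_{x,i})-\mathcal B_x\mathcal D_{x,i},\qquad
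\mathcal D_{x,i+1}=\mathcal D_{x,i}+\mathcal B_x\mathcal X_{i+1}.\tag{2}
$$

The recursion for $y$ has its own matrices and has $+\mu_y$ in place of $-\mu_x$.

### B. Probabilistic gradient estimator

We use GRACE as in Algorithm 4 of [1], that is, with $\gamma_1=1$ and $\gamma_2=0$. The estimate $g_{k,0}$ averages $b_0$ independent sample gradients. In each later round, the agents flip a common coin.

With probability $p$, they refresh their estimates from $B$ new samples (online) or from all $B=N$ samples (offline). Otherwise, each agent draws $b$ independent samples and sets, for $w\in\{x,y\}$,

$$
g^w_{k,i+1}=(1-\beta_w)g^w_{k,i}+\frac1b\sum_\xi\big[\nabla_wQ_k(z_{k,i+1};\xi)-(1-\beta_w)\nabla_wQ_k(z_{k,i};\xi)\big].\tag{3}
$$

A *tuning* consists of step sizes $\mu_x,\mu_y>0$, parameters $\beta_x,\beta_y,p\in[0,1]$, and positive integers $b_0,b,B,T$. We define

$$
m=(1-p)b+pB,\qquad S=b_0+(T-1)m,\qquad \alpha=p+\beta_y-p\beta_y.
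$$

Thus $S$ is the expected number of samples per agent. Let $e_{k,i}=g_{k,i}-\nabla J_k(z_{k,i})$, let $e_i$ be its network average, and let $\mathcal F_i$ contain the randomness through round $i$. Then

$$
\mathbb E[e^y_{i+1}\mid\mathcal F_i]=(1-\alpha)e^y_i.\tag{4}
$$

## III. Theoretical results

### A. Assumptions

We measure accuracy by the quantity bounded in Theorem 1 of [1]:

$$
\frac1T\sum_{i=0}^{T-1}\mathbb E\|\nabla J(z_{c,i})\|^2\le\varepsilon^2.\tag{5}
$$

**Assumption 1 (Cost function).** The maximum $P(x)=\max_yJ(x,y)$ is attained, $P^\star=\inf P$ is finite, and $\|\nabla_yJ\|^2\ge2\nu(P-J)$.

**Assumption 2 (Samples).** Samples are independent across agents and rounds. Their gradients are unbiased, have variance at most $\sigma^2$, and satisfy

$$
\mathbb E\|\nabla Q_k(z;\xi)-\nabla Q_k(z';\xi)\|^2\le L^2\|z-z'\|^2.
$$

We set $\kappa=L/\nu\ge1$. Assumption 2 implies the blockwise conditions in [1], and follows from them up to factors of $\sqrt2$.

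**Assumption 3 (Initial point).** We have $P(x_0)-P^\star\le\Delta$, $\|\nabla_yJ(z_0)\|^2\le\nu\Delta$, and $\|\nabla J_k(z_0)\|^2\le L\Delta$ for every $k$.

Every initial point satisfies this for some $\Delta$. The middle condition is stronger than a bound on the initial dual gap. It therefore strengthens the lower bounds and restricts the upper bounds.

**Assumption 4 (Combination matrices).** The matrix $W$ is symmetric, doubly stochastic and primitive. For each variable, $\mathcal A,\mathcal B,\mathcal C$ are functions of $W$ acting coordinatewise, with $\mathcal A\mathbf 1=\mathcal C\mathbf 1=\mathbf 1$ and $\mathcal B\mathbf 1=0$. On every eigenvector of $W$ orthogonal to $\mathbf 1$, their eigenvalues $\lambda_a,\lambda_b,\lambda_c$ place both roots of

$$
t^2-(1+\lambda_a\lambda_c-\lambda_b^2)\,t+\lambda_a\lambda_c\tag{6}
$$

in the open unit disc.

For an eigenvalue $\lambda$ of $W$, the polynomial (6) is $(t-\lambda)^2$ for the three GT strategies of [1], so they always qualify. For ED and EXTRA it is $t^2-2\lambda t+\lambda$, so they qualify when $\lambda_{\min}(W)>-1/3$.

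A tuning is *successful* if (5) holds for every problem and initial point satisfying Assumptions 1–3. It may depend on $L,\nu,\sigma,\Delta,\varepsilon,N$ and the network. Let $S_{\rm PL}$ be the infimum of $S$ over successful tunings. Define $S_{\rm SC}$ in the same way for the problems in which $J(x,\cdot)$ is $\nu$-strongly concave.

### B. Fundamental transformation

**Lemma 1 (Network decomposition).** *Under Assumption 4, the following hold.*

*(a) The centroid satisfies $x_{c,i+1}=x_{c,i}-\frac{\mu_x}K\sum_kg^x_{k,i}$ and $y_{c,i+1}=y_{c,i}+\frac{\mu_y}K\sum_kg^y_{k,i}$.*

*(b) In each scalar coordinate, with step size $\mu$, the deviations $z_{k,i}-z_{c,i}$ are fixed linear functions of a vector $f_i$ satisfying*

$$
f_0=0,\qquad f_{i+1}=Ff_i+\mu G\,\mathrm{col}\{g_{k,i}\},\qquad \|F\|\le\rho<1,\qquad G\mathbf 1=0.
$$

*(c) If $\mu_x\le\mu_y$ and we set $g_{k,-1}=0$, then*

$$
\sum_{i\le T}\sum_k\|z_{k,i}-z_{c,i}\|^2\le C_W\mu_y^2\sum_{i<T}\sum_k\|g_{k,i}-g_{k,i-1}\|^2.
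$$

*Proof.* Averaging (2) gives (a). Projecting (2) on any other eigenvector gives a two-dimensional recursion with characteristic polynomial (6). A change of basis makes it a contraction, which gives (b). Eliminating the auxiliary variable yields

$$
\hat x_{i+1}=(1+\lambda_a\lambda_c-\lambda_b^2)\hat x_i-\lambda_a\lambda_c\hat x_{i-1}-\mu_x\lambda_a(\hat g_i-\hat g_{i-1}),
$$

with zero initial values. Its impulse response is summable, so Young's convolution inequality gives (c). ∎

### C. Fundamental example

Set $\bar\nu=16\nu$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le1$ that vanishes on $[-1,1]$ and equals one outside $(-3,3)$. Fix a smooth $\Phi$ with $0\le\Phi'\le1$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. For $x\in\mathbb R^2$, $y=(u,v)\in\mathbb R^2\times\mathbb R$ and $R>0$, define

$$
J=\langle x,u\rangle-\frac{\bar\nu}2(\|u\|^2+v^2)+\psi(u,v),\qquad
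\psi=\bar\nu R^2\,\chi\Big(\frac v{4R}\Big)\,\Phi\Big(\frac{\|u\|^2}{R^2}\Big).\tag{7}
$$

**Lemma 2 (Properties of the example).** *If $\bar\nu\le1$, then (7) is $C$-smooth and satisfies Assumption 1 with $P(x)=\|x\|^2/(2\bar\nu)$. Moreover,*

$$
\nabla_xJ=u,\qquad \nabla_uJ=x-\bar\nu\,\theta(u,v)\,u,\qquad |\theta|\le1,
$$

*and $\theta=-1$ whenever $\|u\|\le R$ and $|v|\ge12R$.*

*Proof.* Differentiation gives $\theta=1-2\chi\Phi'$, $\|\nabla^2\psi\|\le C\bar\nu$, and

$$
\|\nabla_u\psi\|\le2\sqrt2\,\bar\nu R,\qquad |\partial_v\psi|\le\bar\nu R/2.\tag{8}
$$

Since $\psi$ vanishes for $|v|\le4R$, we have $0\le\psi\le\bar\nu v^2/8$ and $\|\nabla\psi\|\le\frac34\bar\nu|v|$. Put $\ell=(\|x-\bar\nu u\|^2+\bar\nu^2v^2)^{1/2}$. Then

$$
\frac{\|x\|^2}{2\bar\nu}-J=\frac{\ell^2}{2\bar\nu}-\psi\in\Big[0,\frac{\ell^2}{2\bar\nu}\Big],\qquad \|\nabla_yJ\|\ge\frac\ell4.
$$

This identifies $P$ and gives the PL constant $\bar\nu/16=\nu$. ∎

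The coordinate $v$ acts as a switch. When it is large, $J$ is convex in $u$ near $u=0$, and the slope in $v$ preserves the PL inequality. Exact gradients would return $v$ to zero. By (4), however, the error of GRACE persists for about $1/\alpha$ rounds, and an error of order $\nu R$ can hold the switch on.

For a single agent with noise only in $v$,

$$
x_{i+1}\wedge u_{i+1}=(1+\mu_x\mu_y-\mu_y\bar\nu\theta_i)\,(x_i\wedge u_i).
$$

This area also equals $\nabla_uJ\wedge\nabla_xJ$. So while the switch is on, either $\|\nabla_xJ\|>R$ or the area spanned by the two gradients grows.

### D. Main result

**Theorem 1 (Main result).** *Fix $L\ge\nu>0$, $\sigma,\Delta>0$, the integer $N$ in the offline setting, and a network and strategy satisfying Assumption 4. The following hold for all sufficiently small $\varepsilon$.*

*(i) Lower bounds. If $\kappa\ge C_W$ online, or $\kappa\ge C$ offline, then*

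$$
S^{\rm on}_{\rm PL}\ge c\,\frac{\kappa^3L\Delta\sigma}{K\varepsilon^3},\qquad
S^{\rm off}_{\rm PL}\ge c\,\frac{\kappa^2L\Delta}{\varepsilon^2}\sqrt{\frac NK}.\tag{9}
$$

*(ii) Upper bounds. Assume $N\ge C_W\kappa^2$ in the offline setting. Then both inequalities in (9) hold in reverse with $C$ in place of $c$, and*

$$
S^{\rm on}_{\rm SC}\le C\,\frac{\kappa^{3/2}L\Delta\sigma}{K\varepsilon^3},\qquad
S^{\rm off}_{\rm SC}\le C\,\frac{\kappa L\Delta}{\varepsilon^2}\sqrt{\frac NK}.\tag{10}
$$

*The upper bounds are attained with $b=1$, by STORM online and by loopless SARAH offline.*

*Proof.* See Appendices A and B. ∎

We note three consequences.

1) In this regime, hybrid configurations of GRACE improve the PL complexity by at most a universal factor. Every hard instance gives all agents the same cost and has at most five variables.

2) The loopless SARAH rows of Table I in [1] cannot hold when refresh samples are counted. To see this, fix $\kappa$, choose $K$ large, then choose $N$ large, and let $\varepsilon\to0$. We do not contradict the corresponding bound on *rounds*. By (21) below, order $\kappa^2\sqrt N\varepsilon^{-2}/K$ rounds suffice with $p=K/N$ and large $N$. Each round then costs about $K$ samples per agent.

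3) The tunings behind (10) also control the stronger measure $\|\nabla_xJ\|^2+\kappa\|\nabla_yJ\|^2$. Their total costs $KS$ have the orders of the lower bounds in [2], [13]. Those works use other criteria, so we do not claim that (10) is tight for (5).

## IV. Conclusions

At high accuracy and for large $\kappa$, the factor $\kappa^3$ in the online analysis of DAMA is a property of the algorithm under the PL condition. The correct offline order, for large $N$, is $\kappa^2\sqrt{N/K}\,\varepsilon^{-2}$. Under strong concavity and the same initial conditions, the algorithm achieves half of each exponent. Time-varying hyperparameters, Hessian-corrected estimators and output rules other than a uniformly chosen centroid are not covered.

## References

[1] H. Cai, S. A. Alghunaim and A. H. Sayed, "DAMA: A unified accelerated approach for decentralized nonconvex minimax optimization—Part I," arXiv:2512.13920, 2025.

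[2] S. Zhang, Q. Wu and J. Yang, "Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization," arXiv:2609.35206, 2026.

[3] L. Luo, H. Ye, Z. Huang and T. Zhang, "Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems," *NeurIPS*, 2020.

[4] W. Xian, F. Huang, Y. Zhang and H. Huang, "A faster decentralized algorithm for nonconvex minimax problems," *NeurIPS*, 2021.

[5] L. Chen, H. Ye and L. Luo, "An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization," *AISTATS*, 2024.

[6] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," *NeurIPS*, 2019.

[7] B. Li, M. Ma and G. B. Giannakis, "On the convergence of SARAH and beyond," *AISTATS*, 2020.

[8] Z. Li, H. Bao, X. Zhang and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," *ICML*, 2021.

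[9] J. Yang, A. Orvieto, A. Lucchi and N. He, "Faster single-loop algorithms for minimax optimization without strong concavity," *AISTATS*, 2022.

[10] L. Chen, B. Yao and L. Luo, "Faster stochastic algorithms for minimax optimization under Polyak–Łojasiewicz conditions," *NeurIPS*, 2022.

[11] M. Khan and Y. Xu, "A variance reduced framework for (non)smooth nonconvex-nonconcave stochastic minimax problems with extended Kurdyka–Łojasiewicz property," arXiv:2602.20357, 2026.

[12] H. Zhang, M. Zhang and Z. Xu, "Single-loop stochastic projected damped extragradient methods for stochastic nonconvex–(strongly) concave minimax optimization," preprint, 2026.

[13] Q. Zhou, "Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization," arXiv:2610.04944, 2026.

[14] S. Pan and J. Li, "Lower bounds for nonconvex–PŁ minimax optimization," arXiv:2608.26799, 2026.

[15] Y. Peng, Z. Tang and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

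[16] H. Li, F. Farnia, S. Das and A. Jadbabaie, "On convergence of gradient descent ascent: A tight local analysis," *ICML*, 2022.

[17] H. Cho and C. Yun, "SGDA with shuffling: Faster convergence for nonconvex-PŁ minimax optimization," *ICLR*, 2023.

[18] B. Goujaud, A. Taylor and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[19] D. Feijer and F. Paganini, "Stability of primal–dual gradient dynamics and applications to network optimization," *Automatica*, 2010.

[20] S. A. Alghunaim and K. Yuan, "A unified and refined convergence analysis for non-convex decentralized learning," *IEEE Trans. Signal Process.*, 2022.

[21] M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee and M. Razaviyayn, "Solving a class of non-convex min-max games using iterative first order methods," *NeurIPS*, 2019.

[22] H. Karimi, J. Nutini and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," *ECML PKDD*, 2016.

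## Appendix A. Proof of the lower bounds

Multiplying the losses by a constant rescales $L,\nu,\sigma,\Delta,\varepsilon$ together and leaves (9) unchanged. We may therefore take $L\ge100$ to be a universal constant that exceeds the smoothness constants $C$ of the examples. For $\kappa\ge C$, we then have $\bar\nu\le1/5$.

It suffices to consider a sequence of successful tunings with $\varepsilon\to0$ and with $S=O(\varepsilon^{-3})$ online or $S=O(\varepsilon^{-2})$ offline. In this appendix, $O(\cdot)$ and $\Omega(\cdot)$ hide constants independent of $\varepsilon$, and all statements are for small $\varepsilon$.

Every example has identical agents, an initial gradient $O(\varepsilon)$ and a primal gap at most $\Delta$. Hence Assumption 3 holds. On noiseless examples, GRACE is exact and the agents remain equal, so DAMA is simultaneous gradient descent–ascent.

### A.1. Step sizes

**Lemma 3 (Horizon).** *We have $\mu_x,\mu_y\le2/L$ and $T\ge\Delta/(10\mu_x\varepsilon^2)$.*

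*Proof.* Take $J=\frac L2(x^2-y^2)$, with both initial partial derivatives of size $2\varepsilon$. If a step size exceeds $2/L$, the corresponding derivative never shrinks.

Next take $J=\frac q2x^2-\frac12y^2$, with $q=4\varepsilon^2/\Delta$, $x_0^2=2\Delta/q$ and $y_0=0$. For $i<T$, the squared gradient is at least $8\varepsilon^2(1-2q\mu_xT)$. Thus (5) requires $2q\mu_xT\ge7/8$. ∎

**Lemma 4 (Step-size ratio).** *We have $\mu_x\le25\bar\nu^2\mu_y$.*

*Proof.* Suppose not. Let $x,y\in\mathbb R^2\cong\mathbb C$. On the cost $\langle x,y\rangle-\frac{\mu_x}2\|y\|^2$, the iteration matrix is

$$
\begin{pmatrix}1&-\mu_x\\ \mu_y&1-\mu_x\mu_y\end{pmatrix}.
$$

It has an eigenvalue $\zeta$ with $|\zeta|=1$ and $|1-\zeta|^2=\mu_x\mu_y$. The corresponding eigenvector generates an orbit with constant radii $R_x,R_y$, where $R_x/R_y=\sqrt{\mu_x/\mu_y}>5\bar\nu$. Scale it so that $\max(R_x,R_y)=4\varepsilon$. The gradient norm along the orbit is then at least $2\varepsilon$. If $\mu_x\ge\bar\nu$, this cost is admissible, which is a contradiction.

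Otherwise, put $\delta=\bar\nu R_y$. Fix a smooth $\varphi$ supported in $[-1,1]$, with $\varphi(0)=0$, $\varphi'(0)=1$ and $|\varphi'|\le1$. Define

$$
J=\langle x,y\rangle-\frac{\bar\nu}2\|y\|^2+(\bar\nu-\mu_x)R_y\,\delta\;\varphi\Big(\frac{\|y\|-R_y}\delta\Big)\,\varphi'\Big(\frac{\|x\|-R_x}\delta\Big).
$$

The last term has absolute value at most $\delta^2$, $y$-gradient at most $\delta$, and Hessian at most $C$. On its support, $\ell:=\|x-\bar\nu y\|\ge2\delta$. Hence $P=\|x\|^2/(2\bar\nu)$, $P-J\le\ell^2/\bar\nu$ and $\|\nabla_yJ\|\ge\ell/2$, so Assumption 1 holds.

On the orbit, $\nabla J=(y,\,x-\mu_xy)$. The iteration therefore follows the same orbit, again a contradiction. ∎

The two lemmas give $\mu_x\le\mu_y$, $\mu_yT=\Omega(\varepsilon^{-2})$, and

$$
S\ge\frac{mT}2\ge\frac{c\,\Delta}{\nu^2\varepsilon^2}\cdot\frac m{\mu_y}.\tag{11}
$$

Consequently, $\mu_y/m=\Omega(\varepsilon)$ online. Offline, $\mu_y=\Omega(1)$, $m=O(1)$ and $T=O(\varepsilon^{-2})$.

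### A.2. Flat dual directions

The PL condition allows directions in which $J$ is constant. There, the estimator's error moves the iterate, and that motion creates further error.

**Lemma 5 (Forgetting rate).** *Online, $\mu_y^2\le CKm\alpha$ and $\alpha=O(\varepsilon\mu_y)$. Offline, $\mu_y^2\le CKm^2/N$.*

*Proof.* The offline claim is trivial for $N<24$, so assume $N\ge24$ in that setting. Write $\beta=\beta_y$.

*Step 1: The samples.* Let $x\in\mathbb R$ and $y=(u,s)\in\mathbb R^2\times\mathbb R$. The cost $J$, specified below, is quadratic and independent of $u$. Set

$$
Q=J+\frac{\sigma^2}2\cos\Big(\frac{\langle a,u\rangle+\tau s}\sigma+\phi\Big).
$$

The sample $(a,\tau,\phi)$ is uniform on the 24 points of

$$
\{(1,0),(0,1),(1,1)\}\times\{\pm1\}\times\{0,\pi/2,\pi,3\pi/2\}.
$$

Offline, repeat each point $\lfloor N/24\rfloor$ times and let the remaining samples have $Q=J$. Each of the 24 points then has probability at least $1/48$, and Assumption 2 holds.

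In update (3), the noise contributed by one such sample at agent $k$ has the form $(a,\tau)Y$ for a scalar $Y$. Put $t_k=\langle a,u_{k,i+1}-u_{k,i}\rangle/\sigma$ and $t_k'=(s_{k,i+1}-s_{k,i})/\sigma$. Averaging over $\phi$ and $\tau$ gives

$$
\mathbb E[Y^2\mid a,\mathcal F_i]=\frac{\sigma^2}8\big[\beta^2+2(1-\beta)(1-\cos t_k\cos t_k')\big]\ge\frac{\sigma^2}8\big[\beta^2+(1-\beta)(\sin^2t_k+\sin^2t'_k)\big].\tag{12}
$$

The second moments of $e^u_i$ and $e^s_i$ follow recursions with the same decay factor, and $\|a\|^2\le2\tau^2$. Therefore

$$
\mathbb E\|e^u_i\|^2\le2\,\mathbb E(e^s_i)^2.\tag{13}
$$

*Step 2: Growth of the first moment.* In this step, suppose that $\mu_y^2>C_0Km\alpha$ for a large universal $C_0$. Then $p,\beta\le\alpha\le\mu_y^2\le1/2$ and $b\le2m$.

If numbers $t_1,\dots,t_K$ have mean $\bar t$ with $|\bar t|\le1/K$, then $\frac1K\sum_k\sin^2t_k\ge(2\bar t/\pi)^2$. Indeed, reducing them modulo $\pi$ to $[-\pi/2,\pi/2]$ shifts the mean by a multiple of $\pi/K$, which cannot decrease its absolute value.

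Set $M=\sigma/K$, $\delta_i=s_{c,i+1}-s_{c,i}$, and

$$
\mathrm{cut}(w)=\|w\|\,\mathbf 1\{\|w\|\le M\}\ \ge\ \|w\|-\|w\|^2/M.
$$

Condition on $\mathcal F_i$ and on no refresh. Let $n$ be a unit vector orthogonal to $e^u_i$, and let $X=\langle n,e^u_{i+1}\rangle$.

One of the three directions $a$ is neither parallel nor orthogonal to $n$. By compactness, $\sum_a\langle a,n\rangle^2\langle a,e_i^u\rangle^2\ge c\|e^u_i\|^2$. Since $u_{c,i+1}-u_{c,i}=\mu_ye^u_i$, inequality (12) yields

$$
\mathbb EX^2\ge\frac c{Kb}\big[\beta^2\sigma^2+\mu_y^2\,\mathrm{cut}(e_i^u)^2+\mathrm{cut}(\delta_i)^2\big].
$$

The variable $X$ is a sum of independent centered terms, and each nonzero value of a term has probability at least $1/48$. Thus $\mathbb EX^4\le48(\mathbb EX^2)^2$, and Hölder's inequality gives $(\mathbb E|X|)^2\ge\mathbb EX^2/48$.

The component of $e^u_{i+1}$ along $e^u_i$ has mean $(1-\beta)\|e^u_i\|$. Apply Jensen's inequality to the vector formed by that component and $|X|$. For a universal $c_0\le1$, we obtain

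$$
\mathbb E\big[\|e^u_{i+1}\|\ \big|\ \mathcal F_i,\text{ no refresh}\big]\ge\Big((1-\beta)^2\|e^u_i\|^2+\frac{c_0}{Kb}\big[\beta^2\sigma^2+\mu_y^2\,\mathrm{cut}(e^u_i)^2+\mathrm{cut}(\delta_i)^2\big]\Big)^{1/2}.\tag{14}
$$

Let $A_i=\mathbb E\|e^u_i\|$ and $\vartheta=c_0\mu_y^2/(4Kb)$. Then (14) implies

$$
A_{i+1}\ge(1-\alpha)A_i+\frac\vartheta2\,\mathbb E\,\mathrm{cut}(e^u_i).
$$

For large $C_0$, we have $\alpha\le\vartheta/4$. Summing gives, for every $t$,

$$
\sum_{i<t}A_i\le\frac4\vartheta A_t+\frac2M\sum_{i<t}\mathbb E\|e^u_i\|^2.\tag{15}
$$

*Step 3: Online.* Take $J=-s^2/2$ and $z_0=0$. Then

$$
s_{c,i}=\mu_y\sum_{j<i}(1-\mu_y)^{i-1-j}e^s_j.
$$

By (4), $\mathbb E[e^s_je^s_l]=(1-\alpha)^{l-j}\mathbb E(e^s_j)^2\ge0$ for $l\ge j$. Put $n_0=\lceil1/\mu_y\rceil=o(T)$. Expand $\sum_{i<T}\mathbb Es_{c,i}^2$ and retain the terms with $j\le T/2$ and $j\le l<j+n_0\le i<j+2n_0$. We have $(1-\mu_y)^{4n_0}\ge c$ and $\sum_{l=0}^{n_0-1}(1-\alpha)^l\ge1/(\mu_y+\alpha)$. So (5) gives

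$$
\sum_{j\le T/2}\mathbb E(e^s_j)^2\le C(1+\alpha/\mu_y)\,T\varepsilon^2.\tag{16}
$$

Assume the hypothesis of Step 2. By (13) and (16), some $t\in[T/4,T/2]$ has $A_t=O(\varepsilon)$. Also,

$$
\vartheta T\ge\frac cK\cdot\frac{\mu_y}m\cdot\mu_yT=\Omega(1/\varepsilon).
$$

Thus (15) gives $\sum_{i<t}A_i=O(T\varepsilon^2)$.

On the other hand, after decreasing $c_0$ if necessary, a fresh batch of size $l$ per agent has first moment at least $\sigma\sqrt{c_0/(Kl)}$. Induction now gives

$$
A_i\ge\sigma\sqrt{\frac{c_0}{K(b_0+im)}}.
$$

The inductive step uses (14), Jensen's inequality, the bound $(1-\beta)^2/l+\beta^2/b\ge1/(l+b)$, and

$$
pB^{-1/2}+(1-p)(l+b)^{-1/2}\ge(l+m)^{-1/2}.
$$

Since $b_0+im\le S$, we get $A_i=\Omega(\varepsilon^{3/2})$ for all $i<T$. This is a contradiction, so $\mu_y^2\le C_0Km\alpha$. In particular, $\alpha T=\Omega(1/\varepsilon)$.

Finally, Cauchy–Schwarz gives $p/B+(1-p)\beta^2/b\ge\alpha^2/m$. By (12),

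$$
\mathbb E(e^s_{i+1})^2\ge(1-\alpha)^2\,\mathbb E(e^s_i)^2+\frac{c\sigma^2\alpha^2}{Km}.
$$

Hence $\mathbb E(e^s_i)^2\ge c\sigma^2\alpha/(Km)$ for $i\ge1/\alpha$. Substituting in (16) and using $\mu_y/m=\Omega(\varepsilon)$ gives $\alpha/\mu_y=O(\varepsilon)$.

*Step 4: Offline.* Take $J=\frac q2x^2-\frac12(s-x)^2$, with $x_0=s_0=\Delta/(5\varepsilon)$, $qx_0=10\varepsilon$ and $u_0=0$. The primal gap is $\Delta$. By (5), $\sum_{i<T}\mathbb E\|\nabla J(z_{c,i})\|^2=O(1)$. The identities

$$
\partial_sJ=x-s,\qquad x_{c,i+1}-x_{c,i}=-\mu_x\partial_xJ(z_{c,i}),\qquad e^s_i=\delta_i/\mu_y-\partial_sJ(z_{c,i})
$$

therefore imply

$$
\sum_{i\le T-2}\mathbb E\big[\delta_i^2+(e^s_i)^2\big]=O(1).\tag{17}
$$

Assume the hypothesis of Step 2. Now $\vartheta=\Omega(1)$, so (13), (15) and (17) give $\sum_{i\le T-2}A_i=O(1)$. By (14), $\mathbb E\,\mathrm{cut}(\delta_i)=O(A_{i+1})$. Using (17) again, we obtain $\sum_{i\le T-2}\mathbb E|\delta_i|=O(1)$.

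Thus $\mathbb Es_{c,i}$, and hence $\mathbb Ex_{c,i}$, stays within $O(1)$ of $x_0$ for all $i<T$. But $\partial_xJ+\partial_sJ=qx$ then has mean at least $9\varepsilon$ in every round, which contradicts (5). So $\mu_y^2\le C_0Km(p+\beta)$.

If $p\le1/2$, then $b=O(1)$, and (12) and (17) give $\beta^2T=O(1)$. Thus $\beta\to0$, and $\mu_y=\Omega(1)$ implies $\mu_y^2\le2C_0Kmp$. This last inequality is trivial if $p>1/2$. The claim follows from $pN\le m$. ∎

### A.3. Persistent noise

**Lemma 6 (Noise floor).** *Online, if $\kappa\ge C_W$, then $\eta^2:=\sigma^2\alpha/(Km)\le C\nu^2\varepsilon^2$.*

*Proof.* Suppose that $\eta>C_1\bar\nu\varepsilon$ for a large universal $C_1$. Use the cost (7) with $R=20\varepsilon$, and let $Q=J+\sigma\xi v$ with $\xi\sim\mathcal N(0,1)$. Start at $x_0=(\varepsilon,0)$, $u_0=(0,\varepsilon)$ and $v_0=0$.

Put $h=\mu_y\bar\nu$. By Lemma 3, $h\le32/\kappa$, so we may assume that $h$ is smaller than any constant depending on the network. Lemmas 4 and 5 give $\mu_x/\bar\nu\le25h$, $\alpha\le h$ and $\alpha T\to\infty$.

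The errors in $x$ and $u$ vanish. Given the coins, $e^v_{k,i}$ is $\sigma$ times a convex combination of the samples of agent $k$, with the same weights at every agent.

*Step 1: Comparison with a linear system.* Let $v^\circ_{k,i}$ be generated with the same errors but without the term $\partial_v\psi$. By (8), the centroids of $v$ and $v^\circ$ differ by at most $R/2$.

Apply Lemma 1(b) to $v-v^\circ$, and separately to $(x/\bar\nu,u)$. Since $G\mathbf 1=0$, the bounds (8) give in both cases

$$
\|f_{i+1}\|\le(\rho+C_Wh)\|f_i\|+C_WhR.
$$

For small $h$, it follows that

$$
|v_{k,i}-v^\circ_{k,i}|\le R,\qquad \|u_{k,i}-u_{c,i}\|\le R/2.\tag{18}
$$

*Step 2: The switch is usually on.* We have

$$
\bar\nu v^\circ_{c,i}=\sum_{j<i}h(1-h)^{i-1-j}e^v_j.
$$

This is $\sigma$ times a nonnegative combination of samples, with total weight at most one. Let $n=\lceil5/\alpha\rceil$ and $i\ge2n$. The expected weight on rounds $i-2n+1,\dots,i-1$ is at least

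$$
1-(1-h)^n-(1-\alpha)^n\ge1-2e^{-5}.
$$

These rounds contain at most $2nKm$ samples in expectation. By Markov's inequality, with probability at least $0.95$ they carry weight at least $1/2$ and contain at most $100nKm$ samples.

Given such coins, $\bar\nu v^\circ_{c,i}$ is Gaussian with variance at least $\sigma^2/(400nKm)\ge c\eta^2$. It depends only on the averages of the samples across agents. The deviation $v^\circ_{k,i}-v^\circ_{c,i}$ depends only on the differences from those averages, so it is conditionally independent of $v^\circ_{c,i}$. Hence

$$
\Pr\big(|v^\circ_{k,i}|<13R\big)\le0.05+C\bar\nu R/\eta\le0.1.\tag{19}
$$

*Step 3: The area identity on a network.* Let $\theta_{k,i}=\theta(u_{k,i},v_{k,i})$, with network average $\bar\theta_i$. Fix a sample path and one of the two planar coordinates. Let $\omega_i\in\mathbb R^2$ collect that coordinate of $(x_{c,i}/\bar\nu,\,u_{c,i})$, and let $f_i$ collect the corresponding deviation states. Lemmas 1 and 2 give

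$$
\omega_{i+1}=M_i\omega_i+hH_if_i,\qquad f_{i+1}=(F+hH_i')f_i+hH_i''\omega_i,\qquad
M_i=\begin{pmatrix}1&-\mu_x/\bar\nu\\ h&1-h\bar\theta_i\end{pmatrix}.
$$

The matrices $H_i,H_i',H_i''$ have norm at most $C_W$, and all matrices are the same for both planar coordinates. Define $\Gamma_0=0$ and

$$
\Gamma_{i+1}=\big[(F+hH'_i)\Gamma_i+hH''_i\big](M_i+hH_i\Gamma_i)^{-1}.
$$

As long as $\|\Gamma_i\|\le1$, the inverse exists and has norm at most $1+C_Wh$. Since $\|F\|\le\rho<1$, induction gives $\|\Gamma_i\|\le C_Wh$ and $f_i=\Gamma_i\omega_i$ for small $h$.

Therefore $\Lambda_i=x_{c,i}\wedge u_{c,i}$ satisfies $\Lambda_{i+1}=\det(M_i+hH_i\Gamma_i)\Lambda_i$, and

$$
\log(\Lambda_{i+1}/\Lambda_i)\ge-h\bar\theta_i-C_Wh^2.\tag{20}
$$

*Step 4: Contradiction.* By (5), some $t\in[T/2,T)$ has $\mathbb E\|\nabla J(z_{c,t})\|^2\le3\varepsilon^2$. Since $\nabla_xJ=u$, we also have $\sum_{i<T}\Pr(\|u_{c,i}\|>R/2)\le T/100$.

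Lemma 2, (18) and (19) now show that, for every $k$,

$$
\sum_{i<t}\Pr(\theta_{k,i}\ne-1)\le\frac T{100}+2n+\frac t{10}\le\frac t4.
$$

Thus $\sum_{i<t}\mathbb E\bar\theta_i\le-t/2$, and (20) gives $\mathbb E\log(\Lambda_t/\Lambda_0)\ge ht/4\to\infty$.

However, $\Lambda_0=\varepsilon^2$ and $\Lambda_t=(\nabla_uJ\wedge\nabla_xJ)(z_{c,t})\le\|\nabla J(z_{c,t})\|^2$. Jensen's inequality bounds the same expectation by $\log3$. ∎

**Proof of Theorem 1(i).** Online, Lemmas 5 and 6 give

$$
\mu_y^2\le CKm\alpha\le CK^2m^2\nu^2\varepsilon^2/\sigma^2.
$$

So $m/\mu_y\ge c\sigma/(K\nu\varepsilon)$. Offline, Lemma 5 gives $m/\mu_y\ge c\sqrt{N/K}$. Substituting in (11) proves (9). ∎

## Appendix B. Proof of the upper bounds

Rescale so that $L=1$. Take $b=1$ and $\beta_x=\beta_y=\beta$. Online, set $p=0$ and $\beta=\alpha$. Offline, set $\beta=0$ and $p=\alpha$. Choose

$$
\mu_y=\mu=\sqrt{c_1K\alpha},\qquad \mu_x=r\mu,\qquad
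r=\begin{cases}1/(48\kappa)&\text{(strongly concave)}\\ c_2/\kappa^2&\text{(PL),}\end{cases}
$$

where $c_1,c_2$ are small universal constants.

**Lemma 7 (Performance bound).** *Under Assumptions 1–4, if $\mu\le1/(C_W\kappa)$, then*

$$
\frac1T\sum_{i<T}\mathbb E\Big[\|\nabla_xJ(z_{c,i})\|^2+\frac1r\|\nabla_yJ(z_{c,i})\|^2\Big]\le\frac Cr\Big(\frac\Delta{\mu T}+\frac{\sigma^2}{b_0\mu^2T}+\frac{\beta^2\sigma^2}{\mu^2}\Big).\tag{21}
$$

*Proof.* Define

$$
w_i=\nabla J(z_{c,i})+e_i,\qquad d_i=\frac1K\sum_k\big[\nabla J_k(z_{k,i})-\nabla J_k(z_{c,i})\big].
$$

The centroid increment $\delta z=(\delta x,\delta y)$ has $\delta x=-r\mu(w_i^x+d_i^x)$ and $\delta y=\mu(w^y_i+d^y_i)$. Set

$$
H_i=r\|w^x_i\|^2+\|w^y_i\|^2,\qquad U=\sum_{i<T}\mathbb EH_i,\qquad \Sigma=\sigma^2\Big(\frac1{b_0}+2\beta^2T\Big),
$$

$$
Z=\frac1K\sum_{k,\,i<T}\mathbb E\|z_{k,i+1}-z_{k,i}\|^2,\qquad D=\frac1K\sum_{k,\,i\le T}\mathbb E\|z_{k,i}-z_{c,i}\|^2,\qquad E=\frac{2Z+\Sigma}{K\alpha}.
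$$

*Step 1: Estimator and network errors.* Put $I_{k,i}=2\,\mathbb E\|z_{k,i+1}-z_{k,i}\|^2+2\beta^2\sigma^2$. From (3),

$$
\mathbb E\|e_{k,i+1}\|^2\le(1-\alpha)\mathbb E\|e_{k,i}\|^2+I_{k,i},\qquad
\mathbb E\|e_{k,i+1}-e_{k,i}\|^2\le\alpha\,\mathbb E\|e_{k,i}\|^2+I_{k,i}.
$$

By independence across agents, the same inequalities hold for $e_i$ with $K^{-2}\sum_kI_{k,i}$ as the last term. Thus

$$
\sum_{i<T}\mathbb E\|e_i\|^2\le E,\qquad \max_{i\le T}\mathbb E\|e_i\|^2\le\alpha E,\qquad \sum_{i<T}\mathbb E\|e_{i+1}-e_i\|^2\le2\alpha E.
$$

The network average of the corresponding sum of local increments is at most $2K\alpha E$. Lemma 1(c) and Assumption 3 then give $D\le C_W\mu^2(\Delta+\mu^2E)$.

Also, $\sum_i\mathbb E\|d_i\|^2\le D$ and $Z\le2\mu^2(U+D)+4D$. Since $K\alpha=\mu^2/c_1$, we obtain

$$
E\le4c_1U+C_W(\Delta+\mu^2E)+c_1\Sigma/\mu^2.\tag{22}
$$

Call a term a *remainder* if its expectation, summed over $i<T$, is at most $C_W\mu^2(U+E+\Delta)$. By the estimates above, $\|\delta z\|^2$, $\|d_i\|^2$, $\|e_{i+1}-e_i\|^2$ and $\alpha(H_i+\|e_i\|^2)$ are remainders. We write $\mathcal R_i$ for any constant multiple of their sum.

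*Step 2: Strong concavity.* Smoothness and Young's inequality give

$$
J(z_{c,i+1})-J(z_{c,i})\le-\frac{r\mu}2\|w^x_i\|^2+2\mu\|w^y_i\|^2+C\mu\|e_i\|^2+\mathcal R_i.
$$

Let $\delta g=\nabla J(z_{c,i+1})-\nabla J(z_{c,i})$, so that $\|\delta g\|\le\|\delta z\|$. The function $J+\frac12\|x\|^2$ is convex in $x$ and $\nu$-strongly concave in $y$. Monotonicity of its saddle gradient gives

$$
\langle\delta g^y,\delta y\rangle-\langle\delta g^x,\delta x\rangle\le\|\delta x\|^2-\nu\|\delta y\|^2.
$$

Substituting the increments and dividing by $\mu$, we get

$$
r\langle w_i^x,\delta g^x\rangle+\langle w^y_i,\delta g^y\rangle\le2\mu r^2\|w^x_i\|^2-\frac{\mu\nu}2\|w^y_i\|^2+\mathcal R_i.
$$

Now expand $H_{i+1}$, using $w_{i+1}=w_i+\delta g+e_{i+1}-e_i$ and $\mathbb E[e_{i+1}-e_i\mid\mathcal F_i]=-\alpha e_i$. This gives

$$
\mathbb E[H_{i+1}-H_i]\le\mathbb E\big[4\mu r^2\|w^x_i\|^2-\mu\nu\|w^y_i\|^2+\mathcal R_i\big].
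$$

With $r=1/(48\kappa)$, the potential $V_i=J(z_{c,i})+3\kappa H_i$ therefore satisfies

$$
\mathbb E[V_{i+1}-V_i]\le\mathbb E\Big[-\frac\mu4H_i+C\mu\|e_i\|^2+\kappa\mathcal R_i\Big].\tag{23}
$$

Assumption 1 gives $V_T\ge P^\star-\kappa\|e_T\|^2$. Assumption 3 gives $\mathbb EV_0\le P^\star+5\Delta+3\kappa\,\mathbb E\|e_0\|^2$. Hence

$$
\mathbb E[V_0-V_T]\le C(\Delta+\kappa\alpha E).\tag{24}
$$

*Step 3: The PL condition.* We use two known facts. First, $P$ has a $C\kappa$-Lipschitz gradient, equal to $\nabla_xJ(x,y^\star)$ at every maximizer $y^\star$ [21, Lemma A.5]. Second, the distance from $y$ to the maximizers is at most $\|\nabla_yJ\|/\nu$ [22, Appendix A]. Together they give $\|\nabla P-\nabla_xJ\|\le\kappa\|\nabla_yJ\|$.

Take $V_i=2P(x_{c,i})-J(z_{c,i})$, a potential of the type used in [9]. Smoothness and Young's inequality give

$$
V_{i+1}-V_i\le-\frac\mu2H_i+C\mu r\kappa^2\big(\|w^y_i\|^2+\|e_i\|^2\big)+C\mu\|e_i\|^2+\kappa\mathcal R_i.
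$$

For small $c_2$, this implies (23). Since $V_T\ge P^\star$ and $V_0\le P^\star+2\Delta$, inequality (24) also holds.

*Step 4: Summation.* In either case, sum (23) and use (24). For $\mu\le1/(C_W\kappa)$, the remainders are absorbed, and

$$
U\le C(\Delta/\mu+E),
$$

with $C$ independent of $c_1$. Combining this with (22) for small $c_1$ gives $U+E\le C(\Delta/\mu+\Sigma/\mu^2)$. The left side of (21) is at most $2(U+E)/(rT)$, which proves the lemma. ∎

**Proof of Theorem 1(ii).** Choose $b_0=\lceil\sigma^2/(\mu\Delta)\rceil$ and $T=\lceil C\Delta/(r\mu\varepsilon^2)\rceil$.

Online, take $\mu=cK\sqrt r\,\varepsilon/\sigma$ and $\beta=\mu^2/(c_1K)$. For small $\varepsilon$, Lemma 7 applies and gives (5) with

$$
S\le C\,r^{-3/2}\,\frac{\Delta\sigma}{K\varepsilon^3}.
$$

Offline, take $p=1/N$, so that $m\le2$ and $\mu=\sqrt{c_1K/N}$. Lemma 7 applies when $N\ge C_W\kappa^2$. For small $\varepsilon$, it gives (5) with

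$$
S\le C\,r^{-1}\,\frac{\Delta}{\varepsilon^2}\sqrt{\frac NK}.
$$

Substituting the two values of $r$ and restoring $L$ completes the proof. ∎
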